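# A Short Proof That k-means‖ Finds Good Seedings in Constant Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The `k-means‖` algorithm seeds k-Means with a few parallel rounds of sampling. Bachem, Lucic and Krause (2017) proved that, with $t$ rounds and oversampling factor $\ell\ge k$, its expected error is at most $\mathcal O(\log k)$ times the sum of the optimal error and a $(k/(e\ell))^t$ fraction of the variance. The known proofs of this rate first relate a round to a single `k-means++` draw and then invoke a separate analysis of that draw. We give a proof that needs neither step. It bounds a round directly, from the triangle inequality, the probability of missing a fixed set, and one integral of an indicator function. We recover the full theorem, with the same rate and the same range of parameters.

## 1. Introduction

When a data set is spread over many machines, every pass over it ends with a costly synchronization. A clustering algorithm for such data should therefore make few passes. For k-Means this is an issue already in *seeding*, the choice of initial centers. The `k-means++` method (Arthur & Vassilvitskii, 2007) is within a factor $\mathcal O(\log k)$ of optimal in expectation, but it spends one pass on each of its $k$ centers.

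The `k-means‖` algorithm of Bahmani et al. (2012) instead collects about $\ell$ candidates in each of $t$ rounds and selects $k$ of them at the end. Bachem et al. (2017) explained why a constant $t$ is enough: up to a constant multiple of the optimal error, each round multiplies the expected error by at most $k/(e\ell)$. Most of their proof goes into comparing a round with one `k-means++` draw. Makarychev et al. (2020) shortened this comparison by passing to an auxiliary Poisson algorithm.

**Our contributions.** We prove the main theorem of Bachem et al. (2017) without any such comparison and without analyzing a `k-means++` draw. For each $s\in(0,1)$, we exhibit a subset of each optimal cluster in which any one sampled point cuts the error of every point to at most an $s$ fraction. Bounding the probability of missing this subset and integrating over $s$ completes the analysis of a round.

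Our treatment of the sampling rounds uses no outside result. As in the earlier analyses, we quote the standard guarantee for `k-means++` for the last step of the algorithm, which calls it as a subroutine.

## 2. Background & related work

**k-Means clustering.** The input is a finite data set $\mathcal X$ in $\mathbb R^d$, in which repeated points count as distinct elements. For a finite nonempty set of centers $C$ and for $A\subseteq\mathcal X$, write

$$\mathrm d(x,C)=\min_{c\in C}\|x-c\|,\qquad \phi_A(C)=\sum_{x\in A}\mathrm d(x,C)^2 .$$

The least *quantization error* $\phi_{\mathcal X}(C)$ attainable with $k$ centers is $\phi_{\mathrm{OPT}}(\mathcal X)$. We fix a minimizer $C^*$. Assigning each point to a nearest center of $C^*$ partitions $\mathcal X$ into at most $k$ *optimal clusters*. With $\mu$ the mean of the data, we set $\mathrm{Var}(\mathcal X)=\phi_{\mathcal X}(\{\mu\})$. By convention, the algorithms below stop sampling once the error on their input is zero.

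**`k-means++` seeding.** Algorithm 1 draws centers one at a time, favoring points that are currently served badly.

> **Algorithm 1** `k-means++` seeding, for points $B$ with weights $w$
>
> 1. Draw $b\in B$ with probability proportional to $w_b$, and set $C=\{b\}$.
> 2. Repeat $k-1$ times: draw $b\in B$ with probability proportional to $w_b\,\mathrm d(b,C)^2$, and add it to $C$.
> 3. Output $C$.

Let $\alpha=8(\ln k+2)$. Reading integer weights as multiplicities, Theorem 1.1 of Arthur & Vassilvitskii (2007) states that the output satisfies

$$\mathbb E\Big[\sum_{b\in B}w_b\,\mathrm d(b,C)^2\Big]\le\alpha\sum_{b\in B}w_b\,\mathrm d(b,Q)^2\quad\text{for every set $Q$ of $k$ centers.}\tag{1}$$

**`k-means‖` seeding.** Algorithm 2 is the parallel phase. Within a round, every point decides on its own whether to become a candidate.

> **Algorithm 2** `k-means‖` overseeding, with $t$ rounds and oversampling factor $\ell$
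>
> 1. Let $C$ consist of one uniformly random point of $\mathcal X$.
> 2. Repeat $t$ times: form $C'$ by including each $x\in\mathcal X$ independently with probability $\min\big(1,\ \ell\,\mathrm d(x,C)^2/\phi_{\mathcal X}(C)\big)$, then replace $C$ by $C\cup C'$.
> 3. Output $C$.

Algorithm 3 then reduces the candidates to $k$ centers.

> **Algorithm 3** `k-means‖` seeding
>
> 1. Let $B$ be the output of Algorithm 2.
> 2. Assign each $x\in\mathcal X$ to a nearest point $b_x\in B$, and let $w_b$ count the points assigned to $b$.
> 3. Output the result of Algorithm 1 on $(B,w)$.

**Other related work.** Aggarwal et al. (2009) and Wei (2016) obtain constant factor guarantees by continuing Algorithm 1 beyond $k$ centers. The value of $\alpha$ was lowered by Makarychev et al. (2020) and by Kaplan & Naori (2026), and Reddy (2026) determines the exact ratio. Any valid value can be used in our proof. Clustering a weighted summary of the data, as Algorithm 3 does, was analyzed by Guha et al. (2003). We discuss the earlier analyses of `k-means‖` in Section 3.2.

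## 3. Intuition and key results

We first state the bounds and describe the idea. Section 4 contains the complete proofs.

### 3.1. Solution quality of k-means‖

**Solution quality of Algorithm 2.** For $\ell\ge k$, Lemma 2 shows that the candidate set $B$ satisfies

$$\mathbb E[\phi_{\mathcal X}(B)]\le 2\Big(\frac{k}{e\ell}\Big)^t\mathrm{Var}(\mathcal X)+15\,\phi_{\mathrm{OPT}}(\mathcal X).\tag{2}$$

The rate is easy to see when each optimal cluster sits at a single location. A cluster carrying a fraction $u$ of the error is missed with probability at most $e^{-\ell u}$, and otherwise its error vanishes. In expectation it thus retains at most a fraction $ue^{-\ell u}\le 1/(e\ell)$ of the total, and there are $k$ clusters.

For a general cluster, we apply the same calculation to a *core*: the points whose distance to the optimal center is at most $\sqrt s/3$ times their distance to the current centers. One sample from the core multiplies the error of every core point by at most $s$. A point outside the core already has error at most $9/s$ times its optimal error.

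A fixed $s$ would give the rate $s+k/(e\ell)$ and the factor $9/s$, so we could not make both small. However, an expectation is an integral of tail probabilities, and we may use a different core for each of them. This gives the rate $k/(e\ell)$ and the factor $9$.

**Guarantee for Algorithm 3.** The final selection costs a factor $\mathcal O(\alpha)$. The result is Theorem 1 of Bachem et al. (2017), which we state with explicit constants.

**Theorem 1.** *Let $k\ge1$ and $t\ge0$ be integers, let $\ell\ge k$, and let $\alpha=8(\ln k+2)$. On every data set $\mathcal X$ in $\mathbb R^d$, the output $C$ of Algorithm 3 satisfies*

$$\mathbb E[\phi_{\mathcal X}(C)]\le(8\alpha+4)\Big(\frac{k}{e\ell}\Big)^t\mathrm{Var}(\mathcal X)+(64\alpha+30)\,\phi_{\mathrm{OPT}}(\mathcal X).$$

*For $k\ge2$, the right side is $\mathcal O\big((\tfrac{k}{e\ell})^t\ln k\big)\mathrm{Var}(\mathcal X)+\mathcal O(\ln k)\,\phi_{\mathrm{OPT}}(\mathcal X)$.*

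### 3.2. Comparison to previous proofs

**What the proofs require.** The analyses differ in how they bound one round. Three of them rely on the *single-draw lemma* of Arthur & Vassilvitskii (2007). It says that a `k-means++` draw, conditioned to fall in an optimal cluster, leaves that cluster with at most $8$ times its optimal error in expectation.

| Analysis | Rate per round | Main tools for one round |
|---|---|---|
| Bahmani et al. (2012) | above $1/2$ | sorting each cluster; linear programming duality |
| Bachem et al. (2017) | $k/(e\ell)$ | a limit over subdivided sampling events; a second lemma for probabilities truncated at $1$; single-draw lemma |
| Rozhoň (2020, Section 3) | $49/50$ | single-draw lemma; Markov's inequality; settled, heavy and light clusters |
| Makarychev et al. (2020) | $k/(e\ell)$ | coupling with a Poisson algorithm; covered and uncovered clusters; single-draw lemma |
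| This paper | $k/(e\ell)$ | triangle inequality; one integral |

The simplest earlier proof of the rate $k/(e\ell)$ that we know is that of Makarychev et al. (2020). Our argument removes its auxiliary algorithm, its coupling and its use of the single-draw lemma. We never need to know how a sampled point is distributed within its cluster.

What we gain is simplicity, and some earlier results go further in other respects. Where (2) has the constant $15$, Bachem et al. have $26$, while Makarychev et al. reach $8$ by sharpening the single-draw lemma and also treat $\ell<k$. Rozhoň, by a further argument, determines the number of rounds needed for a constant factor approximation when $\ell=k$.

**Ideas we reuse.** The inequality $ue^{-u}\le1/e$ as the source of the rate is from Bachem et al. (2017), and so are the two routine steps that follow Lemma 1. We compare the errors of two nearby points by the triangle inequality, as Arthur & Vassilvitskii (2007) do. Singling out good points near an optimal center goes back at least to Aggarwal et al. (2009), and Rozhoň (2020) bounds the probability that a round misses one set of good points. In a related spirit, Kaplan & Naori (2026) set aside part of a cluster's sampling mass and charge it to the optimum. To our knowledge, the new step is to define the good points by a ratio of distances and to integrate over all thresholds.

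## 4. Theoretical analysis

Lemma 1 bounds one round and contains the whole new argument. Lemma 2 iterates it, and Theorem 1 then follows from (1).

**Lemma 1.** *Let $\ell>0$. Fix the centers $C$ at the start of a round of Algorithm 2, and let $C'$ be the set sampled in that round. Then*

$$\mathbb E[\phi_{\mathcal X}(C\cup C')]\le\frac{k}{e\ell}\,\phi_{\mathcal X}(C)+9\,\phi_{\mathrm{OPT}}(\mathcal X).$$

*Proof.* We may assume $\phi_{\mathcal X}(C)>0$. Put $\lambda=\ell/\phi_{\mathcal X}(C)$ and $D_x=\mathrm d(x,C)$. Fix an optimal cluster $A$ with center $c$, and for $s\in(0,1)$ define the core

$$A_s=\big\{x\in A:\ 3\|x-c\|\le\sqrt s\,D_x\big\}.$$

For $x,y\in A_s$, the triangle inequality through $c$ and the bound $D_y\le D_x+\|x-y\|$ give

$$3\|x-y\|\le\sqrt s\,(D_x+D_y)\le2\sqrt s\,D_x+\|x-y\|,$$

so $\|x-y\|^2\le sD_x^2$. Hence a point $x\in A_s$ can have $\mathrm d(x,C\cup C')^2>sD_x^2$ only if no point of $A_s$ is sampled. The latter event has probability

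$$\prod_{y\in A_s}\big(1-\min(1,\lambda D_y^2)\big)\le e^{-\lambda\phi_{A_s}(C)}.$$

Bounding the probabilities for $x\notin A_s$ by $1$, and using $ue^{-\lambda u}\le1/(e\lambda)$, we get

$$\begin{aligned}
\sum_{x\in A}D_x^2\;\mathbb P\big[sD_x^2<\mathrm d(x,C\cup C')^2\big]
&\le\phi_{A_s}(C)\,e^{-\lambda\phi_{A_s}(C)}+\phi_{A\setminus A_s}(C)\\
&\le\frac1{e\lambda}+\sum_{x\in A}D_x^2\;\mathbf 1\big[sD_x^2<9\|x-c\|^2\big].
\end{aligned}$$

Now integrate over $s\in(0,1)$, applying to both sides the identity $\int_0^1a\,\mathbf 1[sa<b]\,\mathrm ds=\min(a,b)$ for $a,b\ge0$. Since $\mathrm d(x,C\cup C')\le D_x$, this yields

$$\mathbb E[\phi_A(C\cup C')]\le\frac1{e\lambda}+9\sum_{x\in A}\|x-c\|^2 .$$

Summing over the at most $k$ optimal clusters proves the lemma. $\square$

**Lemma 2.** *For $\ell\ge k$ and every integer $t\ge0$, the output $B$ of Algorithm 2 satisfies (2).*

*Proof.* Let $\rho=k/(e\ell)\le1/e$, and let $m_i$ be the expected error after $i$ rounds. Averaging the identity $\phi_{\mathcal X}(\{y\})=\mathrm{Var}(\mathcal X)+|\mathcal X|\,\|y-\mu\|^2$ over $y\in\mathcal X$ gives $m_0=2\,\mathrm{Var}(\mathcal X)$. Lemma 1, averaged over $C$, gives $m_{i+1}\le\rho\,m_i+9\,\phi_{\mathrm{OPT}}(\mathcal X)$. Therefore

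$$m_t\le2\rho^t\,\mathrm{Var}(\mathcal X)+\frac{9}{1-\rho}\,\phi_{\mathrm{OPT}}(\mathcal X),$$

and $9/(1-\rho)\le9/(1-1/e)<15$. $\square$

*Proof of Theorem 1.* Condition on $B$. For a set of centers $Q$, let

$$\psi(Q)=\sum_{b\in B}w_b\,\mathrm d(b,Q)^2=\sum_{x\in\mathcal X}\mathrm d(b_x,Q)^2 .$$

The distances $\mathrm d(x,Q)$ and $\mathrm d(b_x,Q)$ differ by at most $\|x-b_x\|=\mathrm d(x,B)$. Since $(u+v)^2\le2u^2+2v^2$, it follows that

$$\phi_{\mathcal X}(C)\le2\phi_{\mathcal X}(B)+2\psi(C)\qquad\text{and}\qquad\psi(C^*)\le2\phi_{\mathcal X}(B)+2\phi_{\mathrm{OPT}}(\mathcal X).$$

By (1), $\mathbb E[\psi(C)\mid B]\le\alpha\,\psi(C^*)$. Chaining these three inequalities gives¹

$$\mathbb E[\phi_{\mathcal X}(C)\mid B]\le(4\alpha+2)\,\phi_{\mathcal X}(B)+4\alpha\,\phi_{\mathrm{OPT}}(\mathcal X).\tag{3}$$

Taking the expectation over $B$ and applying Lemma 2 completes the proof. $\square$

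**Remark.** The proof of Lemma 1 uses no Euclidean structure. It applies in any metric space, with any power $p\ge1$ of the distance in both the objective and the sampling rule. One replaces $\sqrt s$ by $s^{1/p}$ and squares by $p$-th powers. The rate remains $k/(e\ell)$, and the constant $9$ becomes $3^p$.

¹ Inequalities (21)–(23) of Bachem et al. (2017) also combine to (3). The display that follows them there has $2\alpha$ in place of $4\alpha$, which affects the explicit constants at the end of their proof but not their theorem.

## References

Aggarwal, Ankit, Deshpande, Amit, and Kannan, Ravi. Adaptive sampling for k-means clustering. In *Approximation, Randomization, and Combinatorial Optimization (APPROX-RANDOM)*, pp. 15–28, 2009.

Arthur, David and Vassilvitskii, Sergei. k-means++: The advantages of careful seeding. In *Symposium on Discrete Algorithms (SODA)*, pp. 1027–1035, 2007.

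Bachem, Olivier, Lucic, Mario, and Krause, Andreas. Distributed and provably good seedings for k-Means in constant rounds. In *International Conference on Machine Learning (ICML)*, PMLR 70, 2017.

Bahmani, Bahman, Moseley, Benjamin, Vattani, Andrea, Kumar, Ravi, and Vassilvitskii, Sergei. Scalable k-means++. *Proceedings of the VLDB Endowment*, 5(7):622–633, 2012.

Guha, Sudipto, Meyerson, Adam, Mishra, Nina, Motwani, Rajeev, and O'Callaghan, Liadan. Clustering data streams: Theory and practice. *IEEE Transactions on Knowledge and Data Engineering*, 15(3):515–528, 2003.

Kaplan, Haim and Naori, David. Tight bounds for k-median++ and improved bounds for k-means++. arXiv:2611.18544, 2026.

Makarychev, Konstantin, Reddy, Aravind, and Shan, Liren. Improved guarantees for k-means++ and k-means++ parallel. In *Advances in Neural Information Processing Systems (NeurIPS)*, 2020. arXiv:2010.14487.

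Reddy, Aravind. The exact approximation ratio of k-means++. arXiv:2611.14573, 2026.

Rozhoň, Václav. Simple and sharp analysis of k-means‖. In *International Conference on Machine Learning (ICML)*, PMLR 119, pp. 8266–8275, 2020. arXiv:2003.02518.

Wei, Dennis. A constant-factor bi-criteria approximation guarantee for k-means++. In *Advances in Neural Information Processing Systems (NIPS)*, pp. 604–612, 2016.
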